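# Reducing the number of lower-level objectives in pessimistic semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many objectives the follower in a pessimistic semivectorial bilevel program needs, if auxiliary variables are allowed and the weakly efficient reactions must be preserved for every decision of the leader. Feasible sets are compact and lower-level problems are convex throughout. A linear lower level with $m$ variables and any number of objectives, which is regular or has a constant constraint matrix, is reproduced exactly by an explicit bi-objective linear problem with $3m+1$ variables. A nonlinear lower level with a lower semicontinuous feasible set mapping is reproduced exactly by two convex $C^\infty$ objectives and one auxiliary variable. With analytic or semialgebraic data, in general no objective can be removed. For strongly convex objectives, passing from $l$ to $k\ge2$ objectives with accuracy $\varepsilon$ costs $O((l-k)\log(1/\varepsilon))$ variables and constraints. A quadratic example shows that this order is optimal among polynomial reformulations of bounded degree. Finally, the linear pessimistic problem is $\Sigma_2^p$-complete already with one upper-level variable and two lower-level objectives.

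**MSC:** 90C26; 90C29; 90C31; 90C60

**Keywords:** semivectorial bilevel programming; pessimistic formulation; weakly efficient solution; objective reduction; extended formulation; computational complexity

## 1 Introduction

In a bilevel program, a leader fixes a decision $x$ and a follower answers by solving a problem that depends on $x$. If the follower has several objectives, the program is called semivectorial, and the leader faces a whole set of possible answers. Liu, Wan, Chen and Wang [1] studied the pessimistic problem

$$\min_{x\in X}\varphi_{pp}(x),\qquad \varphi_{pp}(x)=\max_z\{F(x,z)\mid z\in\Psi_{\rm wef}(x)\},\tag{1.1}$$

where $F$ is continuous and $\Psi_{\rm wef}(x)$ is the weakly efficient set of

$$R^l_+-\min_z f(x,z)\quad\text{s.t. } z\in Z(x):=\{z\in R^m\mid g(x,z)\le0\}.\tag{1.2}$$

The following hypotheses are in force throughout.

**Hypothesis 1** The set $X\subset R^n$ is compact and not empty.

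**Hypothesis 2** The mappings $f$ and $g$ are continuous. For each $x\in X$, their components are convex in $z$ on $R^m$, and $Z(x)$ is compact and not empty.

In [1], scalarization turns (1.1) into a minimax problem over the weight set

$$Y=\{y\in R^l\mid y\ge0,\ \|y\|=1\}.\tag{1.3}$$

The resulting stationarity conditions involve combinations of $n+l+1$ terms. Remark 4.2(ii) of [1] observes that, under inner semicontinuity, the constraints describing $Y$ disappear from these conditions. This suggests a question about the problem itself: *how many of the $l-1$ dimensions of $Y$ are really needed?* More precisely, can the follower be replaced by one with fewer objectives, and possibly more variables, so that no leader can tell the difference? One objective is not enough in general, since a scalar convex follower has a convex solution set.

Semivectorial problems were introduced by Bonnel and Morgan [2]. In [3], Dempe, Gadhi and Zemkoho treated the optimistic case by handing the weights to the leader, and in [4], Dempe and Mehlitz showed that this can create artificial local solutions. A pessimistic leader cannot take over the weights, because they are chosen against him.

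Objective reduction has mostly been studied on a fixed feasible set. In [5–7], objectives are deleted when they are redundant or nearly so. In [8], Ward described convex efficient sets through families of subproblems with at most $m$ objectives. In [9], Löhne and Zillmann reduced the number of linear objectives to the rank of the objective matrix by changing the ordering cone. In [10], Löhne and Weißing proved that multiobjective linear programming is equivalent to polyhedral projection. We know of no earlier result that reproduces a general weakly efficient set by one convex problem with a bounded number of objectives.

Concerning complexity, Sugishita and Carvalho [11] proved that scalar linear bilevel programming is NP-hard with one upper-level variable, also in the pessimistic case. Hardness for $\Sigma_2^p$ was obtained by Buchheim, Henke and Hommelsheim [12] for a combinatorial leader facing interval uncertainty in the follower's costs, and by Aussel, Salas and Schmidt [13] for pessimistic linear problems with several followers.

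Our results are as follows.

1. For the linear lower level of [1, Section 5], two linear objectives and $2m+1$ auxiliary variables suffice (Theorem 5.1). All coefficients may depend on $x$, provided that the regularity condition of [1] holds on $X$.
2. If $Z$ is lower semicontinuous, two convex $C^\infty$ objectives and one auxiliary variable suffice (Theorem 4.1).
3. For every $l$, there is a convex quadratic follower with $l$ objectives that no analytic or semialgebraic convex follower with fewer objectives reproduces (Theorem 4.3).
4. For strongly convex objectives, each objective beyond the second can be removed with accuracy $\varepsilon$ at the price of $O(\log(1/\varepsilon))$ variables and constraints. In the worst case this is optimal for polynomial data of bounded degree (Theorem 4.2 and Corollary 4.1).
5. The linear pessimistic problem is $\Sigma_2^p$-complete with $n=1$ and $l=2$ (Theorem 5.2).

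Several ingredients are borrowed. Gärtner, Helbling, Ota and Takahashi [14], following Murty and Goldfarb, showed that all vertices of the Klee–Minty cube appear in one planar projection. Lemma 3.1 is a quantitative form of this fact, and we combine it with the scalarization of Pascoletti and Serafini [15]. Theorem 4.1 combines a Peano curve with the inverse parametric programming idea of Baes, Diehl and Necoara [16] and a smoothing series as in [17]. The counting in Theorem 4.3 is Vitushkin's argument (see [18]). Logarithmic lifts with matching lower bounds are familiar from the approximation of the Lorentz cone [19].

Section 2 collects the tools, and Section 3 defines the reformulations. Nonlinear lower levels are treated in Section 4 and linear ones in Section 5.

## 2 Preliminaries

### 2.1 Efficient solutions and scalarization

**Definition 2.1** A point $z\in Z(x)$ is weakly efficient if no $z'\in Z(x)$ satisfies $f_i(x,z')<f_i(x,z)$ for all $i$. It is efficient if no $z'\in Z(x)$ satisfies $f(x,z')\le f(x,z)$ and $f(x,z')\ne f(x,z)$.

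We normalize weights to lie in the simplex $\Delta_l=\{y\ge0\mid\sum_i y_i=1\}$ and put

$$\Psi(x,y)=\arg\min\{\langle y,f(x,z)\rangle\mid z\in Z(x)\}.$$

These sets are nonempty, compact and convex. The set $\Psi_{\rm wef}(x)$ is compact, and the scalarization theorem [20] gives

$$\Psi_{\rm wef}(x)=\bigcup_{y\in\Delta_l}\Psi(x,y).\tag{2.1}$$

For $y>0$, all points of $\Psi(x,y)$ are efficient.

**Lemma 2.1** *The set $\bigcup_{x\in X}Z(x)$ is bounded. If $Z$ is lower semicontinuous on $X$, then the graph of $\Psi$ over $X\times\Delta_l$ is compact.*

*Proof* Suppose that $x_i\to x$, $z_i\in Z(x_i)$ and $\|z_i\|\to\infty$. Fix $z\in Z(x)$ and $r>0$. At the point of $[z,z_i]$ at distance $r$ from $z$, convexity gives $g(x_i,\cdot)\le\max\{g(x_i,z),0\}\to0$. Hence $Z(x)$ contains a point at distance $r$ from $z$. Since $r$ is arbitrary, this contradicts Hypothesis 2.

Next let $(x_i,y_i,z_i)\to(x,y,z)$ with $z_i\in\Psi(x_i,y_i)$. Then $z\in Z(x)$. Each $z'\in Z(x)$ is a limit of points $z_i'\in Z(x_i)$. Comparing $z_i$ with $z_i'$ and passing to the limit gives $z\in\Psi(x,y)$. □

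### 2.2 Tools from real geometry

Semialgebraic functions, and restrictions of real analytic functions to compact cubes, are definable in the o-minimal structure $\mathbb R_{\rm an}$. Sets described from definable ones by first-order formulas are definable, and a definable mapping does not increase dimension [21]. We also need Milnor's bound.

**Theorem 2.1** [22] *The common zero set in $R^q$ of finitely many polynomials of degree at most $d$ has at most $d(2d-1)^{q-1}$ connected components.*

## 3 Extended reformulations of the pessimistic semivectorial bilevel programming problem

Consider a second lower-level problem satisfying Hypothesis 2, with the same parameter $x\in X$, variables $(z,w)$ and $k$ objectives. We mark its objects by a tilde and write $\pi(z,w)=z$. Its *size* is the number of its variables plus the number of its constraints. The leader's objective remains $F(x,z)$.

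**Definition 3.1** The second problem is an *$\varepsilon$-extension* of (1.2) if the Hausdorff distance between $\pi\widetilde\Psi_{\rm wef}(x)$ and $\Psi_{\rm wef}(x)$ is at most $\varepsilon$ for every $x\in X$. For $\varepsilon=0$ it is called an *extension*.

**Proposition 3.1** *The second problem is an $\varepsilon$-extension if and only if $|\widetilde\varphi_{pp}-\varphi_{pp}|\le\varepsilon$ on $X$ for every continuous $F$ that is $1$-Lipschitz in $z$. For an extension, $\widetilde\varphi_{pp}=\varphi_{pp}$ for every continuous $F$. Hence the leader's local and global solutions are unchanged.*

*Proof* The maxima of a $1$-Lipschitz function over two compact sets differ by at most their Hausdorff distance. For the converse, fix $x$ and take for $F$ the distance from $z$ to each of the two sets in turn. The last assertions are immediate. □

An extension also preserves the optimistic value function. It therefore preserves every convex combination of the two value functions, as in the partial cooperation model proposed in [1, Section 6].

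The next lemma lets a single weight select among exponentially many cases. Let $N\ge1$, $0<\delta\le1/3$ and $\kappa=3/\delta$. For $u\in R^N$, put $u_0=0$ and

$$s_j^0(u)=u_j-\delta u_{j-1},\qquad s_j^1(u)=1-u_j-\delta u_{j-1}\qquad(j=1,\dots,N).$$

Define

$$Q_{N,\delta}=\{u\mid s_j^0(u)\ge0,\ s_j^1(u)\ge0\ \ \forall j\}\subset[0,1]^N,\qquad q_\pm(u)=\pm\kappa^Nu_N-\sum_{j<N}\kappa^ju_j.$$

For $\sigma\in\{0,1\}^N$, let $u^\sigma$ be the solution of $s_j^{\sigma_j}(u)=0$, $j=1,\dots,N$. By induction on $j$, we have $u^\sigma\in[0,1]^N$ and

$$|u_j^\sigma-\sigma_j|\le\delta,\qquad s_j^{1-\sigma_j}(u^\sigma)=1-2\delta u^\sigma_{j-1}\ge\tfrac13.\tag{3.1}$$

In particular, $u^\sigma\in Q_{N,\delta}$.

**Lemma 3.1** *For every $\sigma$ there is $\theta_\sigma\in[1/4,3/4]$ such that $q_\sigma=\theta_\sigma q_++(1-\theta_\sigma)q_-$ satisfies*

$$q_\sigma(u)-q_\sigma(u^\sigma)\ \ge\ \sum_{j=1}^Ns_j^{\sigma_j}(u)\ \ge\ \tfrac23\|u-u^\sigma\|_1\qquad\forall u\in Q_{N,\delta}.\tag{3.2}$$

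*Proof* With $e_j=(-1)^{\sigma_j}$ we have $s_j^{\sigma_j}(u)=\sigma_j+e_ju_j-\delta u_{j-1}$. Put

$$\lambda_1=1,\qquad\lambda_{j+1}=(\kappa^j+e_j\lambda_j)/\delta.$$

By induction, $1\le\lambda_j\le\kappa^j/2$. In $\sum_j\lambda_js_j^{\sigma_j}(u)$, the coefficient of $u_j$ is $e_j\lambda_j-\delta\lambda_{j+1}=-\kappa^j$ for $j<N$, and that of $u_N$ is $e_N\lambda_N$. This sum vanishes at $u^\sigma$. It therefore equals $q_\sigma(u)-q_\sigma(u^\sigma)$ for $\theta_\sigma=(1+e_N\lambda_N\kappa^{-N})/2$, which proves the first inequality.

The second follows by summing $|u_j-u_j^\sigma|\le s_j^{\sigma_j}(u)+\delta|u_{j-1}-u_{j-1}^\sigma|$ over $j$. □

## 4 Main results

### 4.1 Exact reduction to two smooth objectives

The assumption of the next theorem holds, for example, if $Z$ is constant or Slater's condition holds at each $x\in X$.

**Theorem 4.1** *Let $Z$ be lower semicontinuous on $X$. Then there is a $C^\infty$ function $h(x,t,z)$, jointly convex on $R^n\times R\times R^m$, such that for all large $r$ the problem*

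$$R_+^2-\min_{z,t}\ \big(h(x,t,z),\ h(x,t,z)-2t\big)\quad\text{s.t. }\|z\|^2+t^2\le r^2\tag{4.1}$$

*is an extension of* (1.2). *Its constraint is inactive at every weakly efficient point.*

*Proof* Take a continuous surjection $\gamma:[0,1]\to\Delta_l$. Write $a=(x,t)$ and $U=X\times[0,1]$. By Lemma 2.1, the set

$$E=\{(a,z)\mid a\in U,\ z\in\Psi(x,\gamma(t))\}$$

is compact. Its fibers over $U$ are nonempty and convex.

Let $(a_0,z_0)\in(U\times R^m)\setminus E$. Choose an affine function $\ell$ that is positive at $z_0$ and negative on the fiber over $a_0$. The compact set $\{(a,z)\in E\mid\ell(z)\ge0\}$ has no point with $a=a_0$. Hence, for large $c>0$, the function

$$\psi(a,z)=\ell(z)-c\|a-a_0\|^2$$

is nonpositive on $E$ and positive at $(a_0,z_0)$. By Lindelöf's theorem, there is a sequence of such functions $\psi_i$, $i\ge1$, with constants $c_i$, such that the sets $\{\psi_i>0\}$ cover $(U\times R^m)\setminus E$.

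Let $\chi(s)=0$ for $s\le0$ and $\chi(s)=\int_0^se^{-1/v}\,dv$ for $s>0$. This function is $C^\infty$ and convex, and $0\le\chi'\le1$. Choose $\alpha_i>0$ so small that $\alpha_ic_i\le2^{-i}$ and that all derivatives of $\alpha_i\chi\circ\psi_i$ of orders $0,\dots,i$ are bounded by $2^{-i}$ on the ball of radius $i$. Then

$$S=\sum_i\alpha_i\,\chi\circ\psi_i$$

is $C^\infty$ and nonnegative, and its zero set in $U\times R^m$ is $E$. The Hessian of $\chi\circ\psi_i$ is

$$\chi''(\psi_i)\nabla\psi_i\nabla\psi_i^\top-2c_i\chi'(\psi_i)\operatorname{diag}(I_{n+1},0)\ \succeq\ -2c_i\operatorname{diag}(I_{n+1},0).$$

Since $\sum_i\alpha_ic_i\le1$, the function $h=\|a\|^2+S$ is convex.

For $x\in X$ and $\theta\in[0,1]$, scalarizing (4.1) with weights $(1-\theta,\theta)$ gives

$$h-2\theta t=\|x\|^2-\theta^2+(t-\theta)^2+S(x,t,z).$$

The unconstrained minimizers of this function are exactly the points with $t=\theta$ and $z\in\Psi(x,\gamma(\theta))$. For large $r$, they all lie in the open ball of radius $r$. The conclusion follows from (2.1) and the surjectivity of $\gamma$. □

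### 4.2 Approximate reduction using the original functions

The function $h$ above is not explicit. The next construction uses only $f$, $g$ and affine terms, so it preserves polynomial data and their degree.

**Theorem 4.2** *Let $f_i(x,\cdot)-\frac\mu2\|\cdot\|^2$ be convex for some $\mu>0$, all $i$ and all $x\in X$. Let $D>0$ satisfy $|f_i(x,z)|\le D$ for all $i$, $x\in X$ and $z\in Z(x)$. For $2\le k<l$ and $\varepsilon>0$, put*

$$B=\max\Big\{2,\Big\lceil\log_2\frac{32D}{\mu\varepsilon^2}\Big\rceil\Big\},\qquad N=(l-k+1)B.$$

*Then problem* (4.2) *below is an $\varepsilon$-extension with $k$ objectives. It has $N+1$ additional variables and $2N+l-k+3$ additional constraints, and $\pi\widetilde\Psi_{\rm wef}(x)\subset\Psi_{\rm wef}(x)$ for all $x\in X$.*

*Proof* Let $\delta=2^{-B}$ and $I=\{k-1,\dots,l\}$. Split the coordinates of $u\in R^N$ into blocks $(u_{i,1},\dots,u_{i,B})$, one for each $i\in I\setminus\{l\}$. Set

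$$v_i(u)=-2D+4D\sum_{b=1}^B2^{-b}u_{i,b}\quad(i\in I\setminus\{l\}),\qquad v_l(u)=0.$$

Suppressing $x$ in $f$, consider

$$\begin{aligned}R_+^k-\min_{z,u,\tau}\ &\big(f_1(z),\dots,f_{k-2}(z),\ \tau+3Dq_+(u),\ \tau+3Dq_-(u)\big)\\ \text{s.t. }&z\in Z(x),\quad u\in Q_{N,\delta},\quad\tau\le4D,\quad f_i(z)-v_i(u)\le\tau\ \ (i\in I).\end{aligned}\tag{4.2}$$

Since $|f_i-v_i|\le3D$ on $Z(x)\times Q_{N,\delta}$, this problem satisfies Hypothesis 2.

Let $(z,u,\tau)$ be feasible with $z\notin\Psi_{\rm wef}(x)$. Replacing $z$ by a strictly better point and lowering $\tau$ slightly improves all $k$ objectives. This proves the inclusion.

Conversely, let $z^*\in\Psi(x,y)$ with $y\in\Delta_l$, and put $\eta=8D2^{-B}$. The numbers $f_i(z^*)-f_l(z^*)$ lie in $[-2D,2D]$. By binary expansion and (3.1), there is $\sigma$ such that

$$|f_i(z^*)-v_i(u^\sigma)-f_l(z^*)|\le\eta\qquad(i\in I).\tag{4.3}$$

Define

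$$T(z)=\max_{i\in I}\{f_i(z)-v_i(u^\sigma)\},\qquad\bar y=\sum_{i\in I}y_i,\qquad\phi=\sum_{i\le k-2}y_if_i+\bar yT.$$

Let $\hat z$ minimize $\phi$ on $Z(x)$. By (3.2),

$$|v_i(u)-v_i(u^\sigma)|\le2D\|u-u^\sigma\|_1\le3D\big(q_\sigma(u)-q_\sigma(u^\sigma)\big).$$

Hence every feasible point of (4.2) satisfies

$$\tau+3Dq_\sigma(u)\ge T(z)+3Dq_\sigma(u^\sigma).$$

It follows that the feasible point $(\hat z,u^\sigma,T(\hat z))$ solves the scalarization of (4.2) with weights $(y_1,\dots,y_{k-2},\bar y\theta_\sigma,\bar y(1-\theta_\sigma))$. Thus $\hat z\in\pi\widetilde\Psi_{\rm wef}(x)$.

By (4.3), $f_i(\hat z)-f_i(z^*)\le T(\hat z)-T(z^*)+2\eta$ for $i\in I$. Strong convexity and the optimality of $z^*$ now give

$$\frac\mu2\|\hat z-z^*\|^2\le\langle y,f(\hat z)-f(z^*)\rangle\le\phi(\hat z)-\phi(z^*)+2\eta\le2\eta.$$

Therefore $\|\hat z-z^*\|^2\le32D2^{-B}/\mu\le\varepsilon^2$. □

### 4.3 Lower bounds for analytic and polynomial data

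Let $\mathbf e_1,\dots,\mathbf e_l$ be the unit vectors of $R^l$, and consider

$$R_+^l-\min_{z\in R^l}\ \big(\|z-l\mathbf e_1\|^2,\dots,\|z-l\mathbf e_l\|^2\big)\quad\text{s.t. }\|z\|^2\le1.\tag{4.4}$$

For $y\in\Delta_l$, the scalarized solution is the projection of $ly$ onto the unit ball, which is $y/\|y\|$. So the weakly efficient set of (4.4) is exactly the set $Y$ of (1.3).

**Theorem 4.3** *Let $1\le k<l$. The following assertions hold.*

(i) *Problem* (4.4) *has no extension with $k$ objectives, of any size, whose data are semialgebraic or real analytic in the lower-level variables.*

(ii) *There is a constant $C_l$, depending only on $l$, with the following property. Let $0<\varepsilon\le1$ and $\nu\ge1$. Every $\varepsilon$-extension of* (4.4) *with $k$ objectives whose data are polynomials of degree at most $\nu$ in the lower-level variables has size at least*

$$\frac{(l-k)\log_2(1/\varepsilon)}{4\log_2(2\nu+1)}-C_l.$$

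*Proof* We fix $x$ and omit it from the notation.

(i) For $y\in\Delta_k$, the set $\pi\widetilde\Psi(y)$ is a nonempty convex subset of the sphere, so it is a single point $\zeta(y)$. The feasible set is compact, so $\zeta$ is definable in $\mathbb R_{\rm an}$. By (2.1), $\zeta$ maps $\Delta_k$ onto $Y$. Hence $k-1\ge l-1$, a contradiction.

(ii) Let the $\varepsilon$-extension have variables $\xi\in R^V$ and constraints $\tilde g_1,\dots,\tilde g_P$. Put $\rho=\sqrt\varepsilon$.

*Step 1: each weight covers a small part of $Y$.* The convex set $\pi\widetilde\Psi(y)$ lies in the shell $1-\varepsilon\le\|z\|\le1+\varepsilon$. Any two of its points satisfy

$$\|z-z'\|^2=2\|z\|^2+2\|z'\|^2-4\Big\|\frac{z+z'}2\Big\|^2\le16\varepsilon.$$

Its diameter is therefore at most $4\rho$.

By a volume argument, $Y$ contains points $z^1,\dots,z^J$ with mutual distances greater than $(12+\sqrt l)\rho$, where $J\ge c_l\rho^{1-l}$ and $c_l>0$ depends only on $l$. For each $j$ there is $y^j\in\Delta_k$ such that all of $\pi\widetilde\Psi(y^j)$ lies within $\varepsilon+4\rho\le5\rho$ of $z^j$.

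*Step 2: regularization.* For $\eta>0$ and $y\in\Delta_k$, let $\xi_\eta(y)$ be the unique minimizer on $R^V$ of the strongly convex $C^1$ function

$$\Phi_\eta(\xi)=\langle y,\tilde f(\xi)\rangle+\eta\|\xi\|^2+\frac1{2\eta}\sum_{i=1}^P\max\{\tilde g_i(\xi),0\}^2.$$

For fixed $y$, the distance from $\xi_\eta(y)$ to $\widetilde\Psi(y)$ tends to zero as $\eta\to0$. To see this, suppose that it exceeds some $\alpha>0$ along a sequence, and fix $\xi^0\in\widetilde\Psi(y)$. The segment $[\xi^0,\xi_\eta(y)]$ contains a point at distance exactly $\alpha$ from $\widetilde\Psi(y)$, and $\Phi_\eta\le\Phi_\eta(\xi^0)$ there by convexity. These points are bounded. Each of their cluster points is feasible and optimal for the weight $y$, which is a contradiction.

Fix $\eta$ so small that $\|\pi\xi_\eta(y^j)-z^j\|\le6\rho$ for all $j$. Then

$$E=\{\pi\xi_\eta(y)\mid y\in\Delta_k\}$$

is a semialgebraic set of dimension at most $k-1$. It contains $J$ points of $[-7,7]^l$ with mutual distances greater than $\sqrt l\rho$.

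*Step 3: sections of $E$.* Let $H\subset R^l$ be an affine subspace. Then $E\cap H$ is the projection of the set of $(\omega,\xi,a,b)\in R^k\times R^V\times R^P\times R^P$ satisfying

$$\begin{gathered}\|\omega\|^2=1,\qquad\pi\xi\in H,\qquad a_i^2-b_i^2=\tilde g_i(\xi),\quad a_ib_i=0\quad(i=1,\dots,P),\\ \sum_j\omega_j^2\nabla\tilde f_j(\xi)+2\eta\xi+\eta^{-1}\sum_ia_i^2\nabla\tilde g_i(\xi)=0.\end{gathered}$$

Indeed, these equations force $a_i^2=\max\{\tilde g_i(\xi),0\}$. Their degrees are at most $\nu+1$. By Theorem 2.1, $E\cap H$ has at most

$$\beta=(2\nu+1)^{k+V+2P}$$

connected components.

*Step 4: counting.* Tile $R^l$ by closed axis-parallel cubes of side $\rho$, and call the affine hulls of their faces *flats*. The projection of $E$ onto any $k$ coordinates has measure zero. After translating the grid, we may therefore assume that $E$ meets no flat of codimension at least $k$.

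The $J$ points from Step 2 lie in $J$ different cubes inside $[-8,8]^l$. In each of these cubes, take a face of least dimension that meets $E$, and let $H$ be its flat. Since $E$ misses the relative boundary of this face, the face contains a whole component of $E\cap H$.

At most $2^l(17/\rho)^{k-1}$ flats of codimension less than $k$ meet $[-8,8]^l$, and a component lies in at most $2^l$ cubes. Thus

$$c_l\rho^{1-l}\le J\le4^l(17/\rho)^{k-1}\beta.$$

Taking logarithms gives

$$(k+V+2P)\log_2(2\nu+1)\ge\frac{l-k}2\log_2\frac1\varepsilon-C_l',$$

where $C_l'$ depends only on $l$. Since $k+V+2P\le l+2(V+P)$, the assertion follows. □

For (4.4), Theorem 4.2 applies with $\mu=2$ and $D=(l+1)^2$. It gives quadratic data and size $6(l-k+1)\log_2(1/\varepsilon)+O_l(1)$. Since $l-k+1\le2(l-k)$, we obtain the following result.

**Corollary 4.1** *Let $2\le k<l$ and $\nu\ge2$. Let $s(\varepsilon)$ be the least size of an $\varepsilon$-extension of* (4.4) *with $k$ objectives and polynomial data of degree at most $\nu$. Then, as $\varepsilon\to0$,*

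$$\frac1{4\log_2(2\nu+1)}-o(1)\ \le\ \frac{s(\varepsilon)}{(l-k)\log_2(1/\varepsilon)}\ \le\ 12+o(1).$$

**Remark 4.1** For $l\ge3$, Theorem 4.3(i) shows that $C^\infty$ cannot be replaced by real analytic in Theorem 4.1.

The auxiliary variable cannot be dropped either. Without it, a bi-objective extension of (4.4) would give a continuous surjection $\zeta:[0,1]\to Y$. Its fibers would be intervals, since the weights for which a given point is optimal form a convex set. Every point other than $\zeta(0)$ and $\zeta(1)$ would then disconnect $Y$, which is false for $l\ge3$.

## 5 Problems with a linear multiobjective lower level

We now consider the lower level of [1, Section 5]:

$$R_+^l-\min_zA(x)z+b(x)\quad\text{s.t. }z\in Z(x)=\{z\in R^m\mid C(x)z=d(x),\ z\ge0\}.\tag{5.1}$$

Here $A,b,C,d$ are continuous and $C(x)$ has $p$ rows. Following [1, (5.7)], we call (5.1) *regular* if, for every $x\in X$, the matrix $C(x)$ has full row rank and $Z(x)$ contains a strictly positive point.

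By (2.1) and linear programming duality, $z\in Z(x)$ is weakly efficient if and only if there are $y\in\Delta_l$ and $\beta\in R^p$ with

$$r:=A(x)^\top y-C(x)^\top\beta\ge0,\qquad r^\top z=0.\tag{5.2}$$

**Lemma 5.1** *Suppose that* (5.1) *is regular or that $C$ is constant. Then there is $K>0$ such that, for all $x\in X$ and $z\in\Psi_{\rm wef}(x)$, condition* (5.2) *can be satisfied with $\|r\|_\infty\le K$.*

*Proof* In the regular case, let $0<\bar z\in Z(\bar x)$. For $x$ near $\bar x$, the point

$$\bar z+C(x)^\top\big(C(x)C(x)^\top\big)^{-1}\big(d(x)-C(x)\bar z\big)$$

is close to $\bar z$ and lies in $Z(x)$. By compactness, there is $\rho>0$ such that every $Z(x)$ contains a point $\tilde z\ge\rho\mathbf1$. Then (5.2) gives

$$\rho\|r\|_1\le r^\top(\tilde z-z)=y^\top A(x)(\tilde z-z),$$

and the right-hand side is uniformly bounded by Lemma 2.1.

If $C$ is constant, delete its dependent rows. The scalarized problem has an optimal basis $\mathcal B$, and the dual solution $\beta=C_{\mathcal B}^{-\top}(A(x)^\top y)_{\mathcal B}$ is complementary to every optimal $z$. There are finitely many bases, so these dual solutions are uniformly bounded. □

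Fix such a $K$. Fix also $M>0$ with $z_j<M$ for all $j$, $x\in X$ and $z\in Z(x)$. We use Lemma 3.1 with $N=m$ and $\delta=1/3$, so that $q_\pm(u)=\pm9^mu_m-\sum_{j<m}9^ju_j$.

**Theorem 5.1** *Suppose that* (5.1) *is regular or that $C$ is constant. Consider the bi-objective linear problem*

$$\begin{aligned}R_+^2-\min_{z,w,u,\tau}\ &\big(3KMq_+(u)-\tau,\ \ 3KMq_-(u)-\tau\big)\\ \text{s.t. }&z\in Z(x),\quad w\in Z(x),\quad u\in Q_{m,1/3},\\ &A(x)z+\tau\mathbf1\le A(x)w,\quad\tau\ge-1,\\ &w_j\le3Ms_j^0(u)\quad(j=1,\dots,m).\end{aligned}\tag{5.3}$$

*The following assertions hold.*

(i) *For every $x\in X$, both the efficient set and the weakly efficient set of* (5.3) *project exactly onto $\Psi_{\rm wef}(x)$. In particular,* (5.3) *is an extension of* (5.1).

(ii) *Problem* (5.3) *has $3m+1$ variables, $2p$ equations and $5m+l+1$ inequalities. Its objectives do not depend on $x$. If* (5.1) *is regular, then so is* (5.3) *after shifting $\tau$ and introducing slack variables.*

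*Proof* (i) Fix $x$ and write $A=A(x)$. The feasible set of (5.3) is compact.

Let $(z,w,u,\tau)$ be feasible with $z\notin\Psi_{\rm wef}(x)$. There are $z'\in Z(x)$ and $\eta>0$ with $Az'+\eta\mathbf1\le Az$. Then $(z',w,u,\tau+\eta)$ is feasible and improves both objectives. Hence every weakly efficient point of (5.3) projects into $\Psi_{\rm wef}(x)$.

Conversely, let $z^*\in\Psi_{\rm wef}(x)$, and take $y$ and $r$ from Lemma 5.1. Put $\sigma_j=1$ if $z_j^*>0$ and $\sigma_j=0$ otherwise. Then $r_j=0$ whenever $\sigma_j=1$. By (3.1), the point $(z^*,z^*,u^\sigma,0)$ is feasible.

Every feasible $(z,w,u,\tau)$ satisfies $C(x)(w-z)=0$ and $r^\top z\ge0$. Using (3.2) in the last step, we obtain

$$\begin{aligned}\tau&\le y^\top A(w-z)=r^\top(w-z)\le r^\top w\le K\sum_{j:\sigma_j=0}w_j\\&\le3KM\sum_{j:\sigma_j=0}s_j^0(u)\le3KM\big(q_\sigma(u)-q_\sigma(u^\sigma)\big).\end{aligned}$$

Thus $(z^*,z^*,u^\sigma,0)$ minimizes $3KMq_\sigma(u)-\tau$. This function combines the two objectives with the positive weights $\theta_\sigma$ and $1-\theta_\sigma$, so the point is efficient.

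(ii) The counts are read off from (5.3). In the regular case, take $0<\tilde z\in Z(x)$. The point with $z=w=\tilde z$, $u=\frac12\mathbf1$ and $\tau=-\frac12$ satisfies all inequalities strictly. In standard form, the constraint matrix consists of two copies of $C(x)$ acting on different variables, together with rows that have their own slack variables. It therefore has full row rank. □

**Remark 5.1** (i) The weights $\theta_\sigma$ do not depend on $x$ or on the data. So the same finitely many weights on a segment produce all reactions for all $x$, although the weights needed in (5.1) generally move with $x$.

(ii) If $A$ and $C$ are constant, the theorem also covers a follower who chooses efficient points. Such points are characterized by (5.2) with $y>0$ [20], and one pair $(y,\beta)$ serves all points with the same support, for all $x$. Finitely many positive weights therefore suffice. For small $\eta>0$, they lie in the cone generated by the vectors $\mathbf e_i+\eta\mathbf1$. The efficient set is then the weakly efficient set for the objectives $f_i+\eta\sum_jf_j$.

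Call (1.1) *fully linear* if its lower level is (5.1) with constant $A$ and $C$, the functions $b$, $d$ and $F$ are affine, $X$ is a polytope given by inequalities, and all data are rational. In this case Cramer's rule gives constants $K$ and $M$ of polynomial encoding length, so (5.3) can be written down in polynomial time. Two objectives are thus as hard as any number of objectives.

The last theorem identifies this level of difficulty. Its proof adapts an idea used in [11]: the follower extracts many bits from one real number.

**Theorem 5.2** *For fully linear problems satisfying Hypotheses 1 and 2, the following assertions hold.*

(i) *Given a rational $\alpha$, deciding whether $\varphi_{pp}(x)\le\alpha$ for some $x\in X$ is $\Sigma_2^p$-complete. This remains true for $X=[0,1]$ and $l=2$.*

(ii) *Deciding whether a given point is a local minimizer of $\varphi_{pp}$ on $X$ is $\Pi_2^p$-hard, even for $n=l=2$.*

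*Proof* (i) *Membership.* Call $\sigma\in\{0,1\}^m$ admissible if some $y\in\Delta_l$ and $\beta$ give $r=A^\top y-C^\top\beta\ge0$ with $r_j=0$ whenever $\sigma_j=1$. By (5.2), $\varphi_{pp}(x)>\alpha$ holds exactly when, for some admissible $\sigma$ and some $s>\alpha$, the system

$$z\in Z(x),\qquad z_j=0\ \text{ if }\sigma_j=0,\qquad F(x,z)\ge s$$

is solvable. For rational $x$, this is an NP condition.

For each $\sigma$, the pairs $(x,s)$ for which the system is solvable form a projection of a rational polyhedron. They are therefore described by inequalities that each have polynomial length [23, Theorem 10.2]. Eliminating $s>\alpha$ by one Fourier–Motzkin step preserves this property.

Hence $\{x\in X\mid\varphi_{pp}(x)\le\alpha\}$ is a union of relatively open cells of an arrangement of hyperplanes, each of polynomial length. Each such cell is bounded and contains the barycenter of at most $n+1$ vertices of its closure. So a good $x$, if one exists, can be chosen of polynomial length. This proves membership in $\Sigma_2^p$.

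*Hardness.* Let $\Phi(\xi,\zeta)$ be a 3-CNF formula in two groups of $N$ Boolean variables. It is $\Sigma_2^p$-complete to decide the statement [24]

$$\exists\xi\ \forall\zeta:\ \Phi(\xi,\zeta)\text{ is false}.\tag{5.4}$$

For $t\in[0,1]$, put $b_1(t)=2t-1$ and $b_{j+1}(t)=1-2|b_j(t)|$. Let $\gamma=2^{-N}$. For every $e\in\{\pm1\}^N$, there is $t$ with $e_jb_j(t)\ge\gamma$ for all $j$. Indeed, start from $b_N=e_N/2$ and put $b_j=e_j(1-b_{j+1})/2$. Then $b_j\in(-1,1)$ has sign $e_j$ and is an odd multiple of $2^{j-N-1}$. We say that such a $t$ *encodes* the assignment $e$, with $+1$ meaning true.

For $x,t\in[0,1]$, give the literals $\xi_j$, $\neg\xi_j$, $\zeta_j$, $\neg\zeta_j$ the respective values

$$b_j(x)+\gamma,\qquad-b_j(x)+\gamma,\qquad b_j(t),\qquad-b_j(t).$$

The value of a clause is the largest value of its literals. Let $W(x,t)$ be the smallest value of a clause.

Suppose that (5.4) holds, and let $x$ encode a witness $\xi$. Given $t$, declare $\zeta_j$ true exactly when $b_j(t)>0$. False literals then have nonpositive values, so $W(x,t)\le0$.

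Suppose that (5.4) fails. Given $x$, declare $\xi_j$ true exactly when $b_j(x)\ge0$, and let $t$ encode a $\zeta$ that satisfies $\Phi(\xi,\cdot)$. True literals then have values at least $\gamma$. Therefore

$$\min_x\max_tW\le0\ \text{ if (5.4) holds},\qquad\min_x\max_tW\ge\gamma\ \text{ otherwise}.\tag{5.5}$$

It remains to make a bi-objective follower compute $W$. List the quantities $|b_j(x)|$, then the quantities $|b_j(t)|$, then the clause values, and finally $-W$, as $\bar v_1,\dots,\bar v_J$. They lie in $[-2,2]$ and satisfy

$$\bar v_j=G_j(x,t,\bar v_1,\dots,\bar v_{j-1}),$$

where $G_j$ is a maximum of affine functions with coefficients of modulus at most $2$. With $H(v)=\sum_j6^{-j}v_j$, consider

$$\begin{aligned}R_+^2-\min_{t,v}\ &\big(H(v)+t,\ H(v)-t\big)\\ \text{s.t. }&0\le t\le1,\quad|v_j|\le3,\quad v_j\ge G_j(x,t,v_1,\dots,v_{j-1})\quad(j=1,\dots,J).\end{aligned}\tag{5.6}$$

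This is a linear problem of polynomial size. Shifts and slack variables bring it into the form (5.1).

For feasible $(t,v)$, let $D_j=v_j-\bar v_j(x,t)$. Then $D_j\ge-2\sum_{i<j}|D_i|$, and hence $D_j\ge|D_j|-4\sum_{i<j}|D_i|$. Consequently,

$$H(v)-H(\bar v(x,t))\ge\frac15\sum_j6^{-j}|D_j|.$$

So every feasible point with $v\ne\bar v(x,t)$ is strictly dominated by $(t,\bar v(x,t))$.

By induction, $\bar v_j$ is Lipschitz in $t$ with constant $2\cdot3^{j-1}$. Thus $H(\bar v(x,\cdot))$ is Lipschitz with constant $2/3$. Along the curve $t\mapsto(t,\bar v(x,t))$, the first objective therefore strictly increases and the second strictly decreases. It follows that this curve is both the efficient set and the weakly efficient set of (5.6). For $F=-v_J$ we obtain $\varphi_{pp}(x)=\max_tW(x,t)$, and (5.5) proves hardness with $\alpha=0$.

(ii) In the constraints of (5.6), replace $x$ by $x_1$ and multiply all constant terms by $x_2$. Take $X=\{0\le x_1\le x_2\le1\}$ and $F=-v_J-\gamma x_2/2$. At the origin, the lower-level feasible set is $\{0\}$ and $\varphi_{pp}=0$. For $x_2>0$, scaling gives

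$$\varphi_{pp}(x_1,x_2)=x_2\Big(\max_tW(x_1/x_2,t)-\frac\gamma2\Big).$$

By (5.5), the origin is a local minimizer exactly when (5.4) fails. □

**Remark 5.2** For $l=1$, the problem in (i) belongs to NP, since $\varphi_{pp}(x)$ is computed by two linear programs. The optimistic problem belongs to NP for every $l$: one guesses an admissible $\sigma$ and solves a linear program in $(x,z)$. Hence, unless NP = coNP, the pessimistic problem with two objectives has no polynomial many-one reduction to either of them.

## 6 Conclusions

The number of objectives that a convex follower needs depends on the class of admissible data. For linear and for $C^\infty$ data, under the regularity assumptions of Theorems 5.1 and 4.1, the weight set in the minimax reformulation of [1] can be replaced by a segment. For analytic and semialgebraic data, all $l-1$ dimensions may be needed. For the quadratic follower (4.4), removing all but at least one of these dimensions with accuracy $\varepsilon$ costs $\Theta(\log(1/\varepsilon))$ variables and constraints per dimension, if the data are polynomials of bounded degree.

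These reductions preserve reactions, values and solutions. We do not claim that they preserve the calmness or inner semicontinuity assumptions behind the optimality conditions of [1]. It also remains open whether Theorem 5.1 has an analogue for efficient sets when $A$ depends on $x$.
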